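\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{High moments of the Sachdev-Ye-Kitaev model\\ and its spectral density beyond the edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Sachdev-Ye-Kitaev (SYK) model of $N$ Majorana fermions with Gaussian $q$-body couplings, for fixed even $q\ge4$, and determine to leading exponential order all its moments $M_{2p}$ with $p\gg N$. Their growth rate is given by the typical spectral edge up to a critical order proportional to $N^{q/2+1}$, where a first order transition occurs. This follows from a large deviation principle with speed $N^{q/2+1}$ for the upper tail of the largest eigenvalue, which also describes the averaged spectral density at extensive distances beyond the edge. The rate function is given by a variational formula. The optimal fluctuation adds to the Hamiltonian the $(q/2)$-th power of a single fermion bilinear. The rate function jumps at the edge for $q\ge6$ and vanishes there as an inverse squared logarithm for $q=4$. It becomes elementary when $q\to\infty$ after $N\to\infty$, and in this limit we locate the order at which the Q-Hermite approximation ceases to give the growth rate of the moments. We also show that the annealed and quenched free energy densities separate at an inverse temperature proportional to $N^{q/2}$.
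\end{abstract}

\section{Introduction}

Most analytical results on disordered many-body Hamiltonians concern averages over the disorder. An average describes a typical sample only as long as rare samples do not dominate it, and it is usually hard to say when they start to do so and what they look like. In this paper we answer both questions, at leading exponential order, for the high moments of the Sachdev-Ye-Kitaev (SYK) model \cite{SY,Kitaev,MS}. This is a model of $N$ Majorana fermions with a random $q$-body interaction. It descends from the two-body random ensemble of nuclear physics \cite{FW,BF}, and its disorder-averaged partition function is the starting point for its relation to two-dimensional gravity.

The averaged spectral density of the model is close to the weight function of the Q-Hermite polynomials \cite{ES,GV,FTW}. To understand why, Garc\'ia-Garc\'ia, Jia and Verbaarschot \cite{GJV} computed the $1/N^2$ correction to every moment $M_{2p}$ by counting triangles in intersection graphs, and the next order was found in \cite{JV}. These are expansions at fixed $p$. It is pointed out in \cite{GJV} that the limits of large $p$ and large $N$ do not commute. Moments with $p\gg N/q^2$ are attributed there to the edge of the spectrum, which is the region where the corrected density becomes unphysical. Since the Q-Hermite density has compact support and the true averaged density does not, the edge cannot be the final answer either.

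There has been much rigorous progress since then. The free energy at fixed temperature, which probes $p\sim N$, was obtained at high temperature in \cite{GPSZ} and at all temperatures by He \cite{He}, who also located the edge at fixed even $q$. Basu, Kothari and Midha \cite{BKM} proved that the Q-Hermite edge is correct for $1\ll q\ll\sqrt N$. Beyond the edge, Anschuetz, Chen, Kiani and King \cite{ACKK}, following \cite{HO} (see also \cite{Linz}), bounded the probability of an excess energy $tN$ by $4\exp(-ct^2N^{q/2+1})$. They also showed that the annealed and quenched free energy densities agree for $\beta\ll N^{q/2}$. Collective fluctuations close to the edge were studied by field theory in \cite{Altland}. Exact rate functions for the extreme energy are known for Gaussian random matrices \cite{BDG} and for classical spin glasses \cite{CGKLM}, but to our knowledge not for the interacting SYK model.

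Our main goal is to compute this rate function, and with it all moments of order $p\gg N$, for every fixed even $q\ge4$. We find that the scale $N^{q/2+1}$ of \cite{ACKK} is the right one, but that the tail is not quadratic in $t$ at small $t$. For $q\ge 6$, an arbitrarily small extensive shift of the edge already costs a fixed multiple of $N^{q/2+1}$. For $q=4$ the cost vanishes only logarithmically with the shift. In both cases the moments and the annealed free energy undergo a first order transition, beyond which they are dominated by samples whose couplings single out one pairing of the Majorana fermions.

The calculation has two steps. First, we show that a perturbation of the couplings on the large deviation scale acts as a function of finitely many almost commuting fermion bilinears. This reduces the problem to the SYK model with an arbitrary mass term. Second, we derive a variational formula for the ground state energy of that model, from which it follows that equal masses are optimal.

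Several ingredients come from earlier work. The model with equal masses was studied by large $N$ methods in \cite{KM,NN}. Bi, Jian, You, Pawlak and Xu \cite{Bi} predicted that the square of a bilinear is a marginally relevant perturbation at $q=4$, and this is the origin of our logarithm. The Cauchy-Schwarz step in Lemma \ref{lem:alg} is of the kind used for quartic operators in \cite{HO,Chr}. In appendix \ref{app:mass} we use He's idea \cite{He} of proving factorization with auxiliary fermions. We combine it with a version of adaptive interpolation \cite{BM} in which, as in \cite{Mourrat}, concentration comes from the second order condition at an extremum.

Section \ref{sec:model} defines the model and states the results. The reduction to bilinears is carried out in section \ref{sec:bilinear}, and the optimal perturbation is found in section \ref{sec:optimal}. In section \ref{sec:tail} we obtain the tail and the moments. Section \ref{sec:edge} treats the rate function near the edge, section \ref{sec:QH} compares with the Q-Hermite approximation, and section \ref{sec:concl} concludes. Three longer calculations are given in the appendices.

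\section{SYK model and high moments}\label{sec:model}

\subsection{The SYK Hamiltonian}

Throughout, $q=2k\ge4$ is fixed and $N=2n\to\infty$. Positive constants $c,C$, and the constants implicit in $\asymp$, may depend on $q$ unless we say otherwise.

Let $\gamma_1,\dots,\gamma_N$ be Hermitian $2^n\times2^n$ matrices with $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For $\alpha=\{i_1<\dots<i_r\}$ and a real antisymmetric tensor $w\in\Lambda^r=\Lambda^r\mathbb R^N$ we put
\[
\Gamma_\alpha=i^{r(r-1)/2}\gamma_{i_1}\cdots\gamma_{i_r},\qquad
\Gamma(w)=\sum_{|\alpha|=r}w_\alpha\Gamma_\alpha,\qquad |w|^2=\sum_{|\alpha|=r}w_\alpha^2 .
\]
The Hamiltonian is
\begin{equation}
H=H(J)=N^{1/2}\binom Nq^{-1/2}\Gamma(J),\qquad J\in\Lambda^q,
\end{equation}
where the $J_\alpha$ are independent standard Gaussians. We write $\lambda(X)$ for the largest eigenvalue of a Hermitian matrix $X$. Since $H$ and $-H$ have the same law, $-\lambda(H)$ has the law of the ground state energy.

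For $O\in O(N)$ the matrices $\gamma^O_i=\sum_jO_{ij}\gamma_j$ obey the same relations as the $\gamma_i$. Passing to them acts orthogonally on $\Lambda^r$, so it preserves the law of $H$. Each $O$ defines a pairing of the fermions, with commuting involutions $\sigma^O_j=i\gamma^O_{2j-1}\gamma^O_{2j}$, and a unit vector $\Omega_O\in\Lambda^q$ given by
\begin{equation}
\Gamma(\Omega_O)=\binom nk^{-1/2}\sum_{T\subset\{1,\dots,n\},\,|T|=k}\ \prod_{j\in T}\sigma_j^O .
\end{equation}
We omit $O$ when it is the identity. The scale of the large deviations will be
\begin{equation}
K=N\binom Nq\Big/\binom nk=(1+o(1))\frac{N^{q/2+1}}{(q-1)!!}.
\end{equation}

\subsection{Moments and Q-Hermite approximation}

Let $\rho(E)=\E\Tr\delta(E-H)$ be the averaged spectral density and let $M_{2p}=\E\tr H^{2p}$, where $\tr$ is the normalized trace. Thus $M_2=N$. The Q-Hermite approximation \cite{GV,GJV} is
\begin{equation}
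M^{\rm QH}_{2p}=N^p\sum_{\text{diagrams with $p$ chords}}\eta^{\#\text{crossings}},
\end{equation}
where $\eta=1-2q^2/N+O(N^{-2})$ is the mean of $(-1)^{|\alpha\cap\alpha'|}$ over pairs of $q$-sets. The corresponding density is supported on $|E|\le2\sqrt{N/(1-\eta)}=(1+o(1))\sqrt2N/q$.

\subsection{The mass-deformed model}

For a probability measure $\nu$ on $[0,\infty]$ and $\tau,\omega>0$, define
\begin{equation}
\kappa_\nu(\tau)=\int e^{-\xi\tau}d\nu(\xi),\qquad
\hat\kappa_\nu(\omega)=\int\frac{\omega\,d\nu(\xi)}{\omega^2+\xi^2},\qquad
y_\nu(\omega)=\omega+4q\hat\kappa_\nu(\omega).
\end{equation}
With $q'=q/(q-1)$, let
\begin{equation}\label{S}
S_\mu(\nu)=\frac1{4\pi}\int_0^\infty\log\frac{y_\nu(\omega)^2+4\mu^2}{\omega^2}\,d\omega-(q-1)\int_0^\infty\kappa_\nu(\tau)^{q'}d\tau,
\qquad f(\mu)=\max_\nu S_\mu(\nu).
\end{equation}
Since $\omega\le y_\nu\le\omega+4q/\omega$, the first integral is weakly continuous in $\nu$. The second is lower semicontinuous, so the maximum is attained. The following result is proved in appendix \ref{app:mass}.

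\begin{proposition}\label{prop:mass}
For each fixed $\mu_*$, uniformly over real $\mu_1,\dots,\mu_n$ with $\frac1n\sum_j\mu_j^2\le\mu_*^2$,
\begin{equation}\label{mass}
\frac1N\,\E\,\lambda\Big(H+\sum_j\mu_j\sigma_j\Big)=\max_\nu\frac1n\sum_jS_{\mu_j}(\nu)+o(1).
\end{equation}
\end{proposition}

In particular the typical edge is at $Ne_0$, where $e_0=f(0)$. This is the positive constant found in \cite{He}, and $e_0\approx0.325$ for $q=4$. The second derivative of the first term of \eqref{S} with respect to $\mu^2$ is $-\frac4\pi\int(y_\nu^2+4\mu^2)^{-2}d\omega$. Hence, if $\mu^2=\frac1n\sum_j\mu_j^2$,
\begin{equation}\label{jensen}
\max_\nu\frac1n\sum_jS_{\mu_j}(\nu)\le f(\mu)-\frac cn\sum_j(\mu_j^2-\mu^2)^2,
\end{equation}
where $c>0$ depends only on $q$ and on an upper bound for $\max_j|\mu_j|$.

For $\mu\ge0$ we have $0\le\partial_\mu S_\mu\le1/2$ and $S_\mu(\delta_\infty)=\mu/2$. So $f$ is nondecreasing and $\frac12$-Lipschitz on $[0,\infty)$, and $f(\mu)\ge\mu/2$. For $0\le m\le1$ and $h\ge0$ define
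\begin{equation}
\cE(m)=\inf_{\mu\ge0}\Big[f(\mu)-\frac{\mu m}2\Big],\qquad F(h)=\max_{0\le m\le1}\big[\cE(m)+hm^k\big].
\end{equation}
The function $\cE$ is nonnegative, concave, continuous and nonincreasing, with $\cE(0)=e_0$. The function $F$ is convex and nondecreasing, with $F(0)=e_0$ and $h\le F(h)\le e_0+h$. For $x>e_0$ the equation $F(h)=x$ therefore has a unique solution $h(x)$, and we set
\begin{equation}\label{I}
I(x)=\frac12h(x)^2=\frac12\min_{0<m\le1}\Big(\frac{x-\cE(m)}{m^{q/2}}\Big)^2 .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Fix an even $q\ge4$ and let $N\to\infty$ through even integers.
\begin{enumerate}
\item[(a)] For every fixed $x>e_0$,
\[
\lim\frac1K\log\int_{Nx}^\infty\rho(E)\,dE=\lim\frac1K\log\Prob\big(\lambda(H)\ge Nx\big)=-I(x).
\]
\item[(b)] For every sequence $p=p(N)$ with $p/N\to\infty$,
\[
M_{2p}^{1/2p}=(1+o(1))\,N\,R(2p/K),\qquad R(a)=\max_{h\ge0}F(h)\,e^{-h^2/2a}.
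\]
\item[(c)] If $\beta=bK/N$ with fixed $b>0$, then $(N\beta)^{-1}\E\log\Tr e^{-\beta H}\to e_0$, whereas
\[
\frac1{N\beta}\log\E\Tr e^{-\beta H}\to P(b)=\max_{0\le m\le1}\Big[\cE(m)+\frac b2m^q\Big].
\]
\item[(d)] For every fixed $x>e_0$, conditionally on $\lambda(H)\ge Nx$,
\[
K^{-1/2}\max_{O\in O(N)}J\cdot\Omega_O\to\sqrt{2I(x)}\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

Without the conditioning, the limit in (d) is zero. Part (d) thus says that the entire cost of the fluctuation is spent along one direction $\Omega_O$.

\begin{theorem}\label{thm:edge}
Fix an even $q\ge4$.
\begin{enumerate}
\item[(a)] If $q\ge6$, then $\lim_{x\downarrow e_0}I(x)>0$. If $q=4$, then $I(e_0+\delta)\asymp1/\log^2\delta$ as $\delta\downarrow0$.
\item[(b)] There are $a_c,b_c\in(0,\infty)$ such that $R(a)=e_0$ exactly for $a\le a_c$, and $P(b)=e_0$ exactly for $b\le b_c$. Both transitions are of first order: just above them, $R(a)-e_0\ge c(a-a_c)$ and $P(b)-e_0\ge c(b-b_c)$.
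\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:largeq}
As $q\to\infty$ through even integers, $qe_0\to\sqrt2$ and, for every fixed $x>1$,
\begin{equation}\label{Iinf}
\frac{I(xe_0)}{e_0^2}\to\frac18\Big(x+\sqrt{x^2-1}\Big)^2 .
\end{equation}
If for each $q$ the order $p$ is chosen so that $2p/(e_0^2K)\to a\in(0,\infty)$ as $N\to\infty$, then
\begin{equation}\label{Rinf}
\lim_{q\to\infty}\lim_{N\to\infty}\Big(\frac{M_{2p}}{M_{2p}^{\rm QH}}\Big)^{1/2p}
=\max\Big\{1,\ \max_{\theta\ge0}\,\cosh\theta\,\exp\Big(-\frac{e^{2\theta}}{8a}\Big)\Big\}.
\end{equation}
\end{theorem}

\section{Reduction to fermion bilinears}\label{sec:bilinear}

This section is deterministic. We start from a norm bound whose order is known \cite{HO,Linz,ACKK}. We include a short proof, which uses the two-copy operators $\gamma_i\otimes\gamma_i$ familiar from \cite{Bravyi}.

\begin{lemma}\label{lem:norm}
If $w\in\Lambda^{2j}$, then $\|\Gamma(w)\|\le2N^{j/2}|w|$.
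\end{lemma}

\begin{proof}
The $\gamma_l\otimes\gamma_l$ are commuting Hermitian involutions, so $\prod_l(1+it\,\gamma_l\otimes\gamma_l)$ has norm $(1+t^2)^{N/2}$ for real $t$. For a unit vector $\psi$, the real part of its expectation in $\psi\otimes\psi$ is $\sum_{|\alpha|\text{ even}}t^{|\alpha|}\langle\psi|\Gamma_\alpha|\psi\rangle^2$. Taking $t^2=1/N$ gives $\sum_{|\alpha|=2j}\langle\psi|\Gamma_\alpha|\psi\rangle^2\le\sqrt e\,N^j$. Now apply Cauchy-Schwarz.
\end{proof}

It is convenient to discard errors that vanish in norm. Let $\mathcal A$ be the C$^*$-algebra of bounded sequences $X=(X_N)$ of $2^n\times2^n$ matrices, modulo sequences that tend to zero. The index $N$ may run over any infinite set of even integers. If the $X_N$ are Hermitian, the top of the spectrum of $X$ is $\limsup\lambda(X_N)$. Call $(N^{-1/2}\Gamma(A_N))$ a \emph{bilinear} if $A_N\in\Lambda^2$ and $|A_N|$ is bounded. Let $\mathcal B\subset\mathcal A$ be the closed unital algebra generated by the bilinears.

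\begin{lemma}\label{lem:alg}
The algebra $\mathcal B$ is commutative. It contains $(N^{-j/2}\Gamma(w_N))$ for every $j\ge1$ and every sequence $w_N\in\Lambda^{2j}$ with $|w_N|$ bounded.
\end{lemma}

\begin{proof}
For $u\in\Lambda^{2i}$ and $v\in\Lambda^{2j}$ we sort the product by the number of common indices:
\[
\Gamma(u)\Gamma(v)=\sum_lD_l(u,v),\qquad D_l(u,v)=\sum_{|\alpha\cap\alpha'|=l}u_\alpha v_{\alpha'}\Gamma_\alpha\Gamma_{\alpha'} .
\]
Here $D_0(u,v)=\Gamma(u\wedge v)$. Let $u^{(l)}$ be the tensor $u$ regarded as a matrix, with rows labeled by its first $l$ indices and columns by the others, both in increasing order. Move the common indices to the front of $\Gamma_\alpha$ and of $\Gamma_{\alpha'}$. This shows that $D_l(u,v)$ is a phase times $\Gamma(z)$ with $z\in\Lambda^{2(i+j-l)}$, where each component of $z$ is a signed sum of entries of $(u^{(l)})^Tv^{(l)}$, one for each splitting of its index set. Lemma \ref{lem:norm} gives
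\begin{equation}\label{Dl}
\|D_l(u,v)\|\le CN^{(i+j-l)/2}\,\|u^{(l)}\|\,|v|,\qquad\|u^{(l)}\|\le C|u|,
\end{equation}
with constants depending only on the degrees. For $A,A'\in\Lambda^2$ we have $[\Gamma(A),\Gamma(A')]=2D_1(A,A')$, which has norm at most $C\sqrt N|A||A'|$. Thus $\mathcal B$ is commutative.

We prove the second claim by induction on $j$. Let $j\ge2$ and $w\in\Lambda^{2j}$, and put $W_i=\sum_{\alpha\ni i}w_\alpha\Gamma_\alpha$. Then $\sum_iW_i=2j\,\Gamma(w)$, so
\[
4j^2\,\Gamma(w)^2\le N\sum_iW_i^2=N\sum_ll\,D_l(w,w).
\]
Even monomials with an odd number of common indices anticommute, so only $l=2,4,\dots$ contribute. By \eqref{Dl},
\begin{equation}\label{small}
\|N^{-j/2}\Gamma(w)\|^2\le C\|w^{(2)}\|\,|w|+C|w|^2/N .
\end{equation}

Note that $\|w^{(2)}\|$ is the maximum of $w\cdot(A\wedge u)$ over unit vectors $A\in\Lambda^2$ and $u\in\Lambda^{2j-2}$. Fix $\delta>0$ and suppose that $|w|\le1$. As long as this maximum exceeds $\delta$, subtract from $w$ its orthogonal projection on the maximizing $A\wedge u$. Since $\delta\le|A\wedge u|\le C$, each step lowers $|w|^2$ by at least $c\delta^2$ and uses a coefficient of size at most $1/\delta$. We arrive at
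\[
w=w_0+\sum_{a\le C/\delta^2}t_a\,A_a\wedge u_a,\qquad|t_a|\le1/\delta,\quad|w_0|\le1,\quad\|w_0^{(2)}\|\le\delta .
\]
By \eqref{Dl}, $\Gamma(A_a\wedge u_a)=\Gamma(A_a)\Gamma(u_a)+O(N^{(j-1)/2})$ in norm. By induction, the sum over $a$ therefore contributes an element of $\mathcal B$ to $(N^{-j/2}\Gamma(w_N))$. By \eqref{small} the remainder has norm at most $C\sqrt\delta$ in $\mathcal A$. Since $\delta$ is arbitrary and $\mathcal B$ is closed, the claim follows.
\end{proof}

Given a unit vector $\psi$, choose $O$ that brings the real antisymmetric matrix $\langle\psi|i\gamma_l\gamma_{l'}|\psi\rangle$, $l\ne l'$, to canonical form. Then $m_j=\langle\psi|\sigma^O_j|\psi\rangle\in[0,1]$, and the other quadratic monomials in the $\gamma^O_l$ have mean zero. Define the polarization of $\psi$ and the associated free fermion density matrix by
\[
m(\psi)=\Big(\frac1n\sum_jm_j^2\Big)^{1/2},\qquad\Pi_\psi=\prod_j\frac{1+m_j\sigma_j^O}2 .
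\]
For $w\in\Lambda^q$ let $w^O_T$ be the coefficient of $\prod_{j\in T}\sigma^O_j$ in $\Gamma(w)$. The Cauchy-Schwarz and Maclaurin inequalities give
\begin{equation}\label{wick}
\frac1N\Tr\Pi_\psi H(w)=K^{-1/2}\binom nk^{-1/2}\sum_{|T|=k}w^O_T\prod_{j\in T}m_j\le\frac{|w|}{\sqrt K}\,m(\psi)^k .
\end{equation}
The next lemma says that an element of $\mathcal B$ may be evaluated in $\Pi_\psi$ for a suitable $\psi$, even though $\psi$ itself need not be close to a free state.

\begin{lemma}\label{lem:wick}
Let $X_N,Y_N$ be bounded sequences of Hermitian matrices such that $Y\in\mathcal B$ and $X$ commutes with $\mathcal B$. Along a subsequence there are unit vectors $\psi_N$ for which $\langle\psi_N|X_N|\psi_N\rangle$ and $\Tr\Pi_{\psi_N}Y_N$ converge, and the two limits add up to $\limsup\lambda(X_N+Y_N)$.
\end{lemma}

\begin{proof}
The commutative C$^*$-algebra generated by $X$ and $\mathcal B$ has a character $\chi$ with $\chi(X+Y)=\limsup\lambda(X_N+Y_N)$. The element $Y$ is a limit of polynomials in countably many bilinears $B^1,B^2,\dots$. For each $L$, the positive element
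\[
(X-\chi(X))^2+\sum_{a\le L}(B^a-\chi(B^a))^2
\]
is not invertible, so its lowest eigenvalue tends to zero along a subsequence. A diagonal argument gives unit vectors $\psi_N$ in which the means of $X_N$ and of each $B_N^a$ tend to $\chi(X)$ and $\chi(B^a)$.

In $\Pi_\psi$ the operator $\Gamma(A)$, $A\in\Lambda^2$, has the same mean as in $\psi$, and its variance is at most $4|A|^2$. Indeed, in the canonical basis it is a sum of one term for each pair $j$ and one group of four monomials for each two pairs $j<j'$, and these summands are uncorrelated. So every $B_N^a$ has variance $O(1/N)$ in $\Pi_{\psi_N}$. It follows that the mean in $\Pi_{\psi_N}$ of any polynomial in the $B^a$ tends to its value under $\chi$. The same is then true of $Y$.
\end{proof}

\section{Exact result for the optimal perturbation}\label{sec:optimal}

We use three standard facts about Gaussian measures \cite{LT}: concentration of Lipschitz functions, Dudley's entropy bound, and the isoperimetric inequality in the form
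\begin{equation}\label{iso}
\Prob(J\in\cG)\ge\tfrac12\quad\Longrightarrow\quad\Prob(\operatorname{dist}(J,\cG)>t)\le e^{-t^2/2}\quad(t\ge0).
\end{equation}
Lemma \ref{lem:norm} gives $\|H(w)\|\le CN|w|/\sqrt K$. So for every fixed Hermitian $X$,
\begin{equation}\label{conc}
\Prob\big(|\lambda(H+X)-\E\lambda(H+X)|>tN\big)\le2e^{-cKt^2}.
\end{equation}
Since $q\ge4$, we have $K\gg N^2$, and we can afford a union bound over all bilinears.

\begin{lemma}\label{lem:good}
There are closed sets $\cG_N\subset\Lambda^q$ with $\Prob(J\in\cG_N)\to1$ such that, uniformly for $J\in\cG_N$ and $O\in O(N)$:
\begin{enumerate}
\item[(G1)] for each fixed $\mu_*$, $N^{-1}\lambda(H+\sum_j\mu_j\sigma_j^O)$ equals the right-hand side of \eqref{mass}, uniformly for $\frac1n\sum_j\mu_j^2\le\mu_*^2$;
\item[(G2)] $\|H\|\le CN$, and $\|[\Gamma(A),H]\|\le CN|A|$ for all $A\in\Lambda^2$;
\item[(G3)] $|J\cdot\Omega_O|=o(\sqrt K)$.
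\end{enumerate}
\end{lemma}

\begin{proof}
The mass terms in (G1) are the $\Gamma(A)$ with $|A|\le\mu_*\sqrt n$. The map $A\mapsto\lambda(H+\Gamma(A))$ is $2\sqrt N$-Lipschitz, and this ball has a $\delta\sqrt N$-net of $\exp(C_{\mu_*,\delta}N^2)$ points. Now use \eqref{conc}, Proposition \ref{prop:mass} and $O(N)$ invariance, and let $\delta\to0$ and $\mu_*\to\infty$ slowly.

Proposition \ref{prop:mass} and \eqref{conc} show that $\|H\|\le CN$ in mean and with high probability. Next, $[\Gamma(A),H(J)]=iH(\mathcal L_AJ)$, where $\mathcal L_A$ is the infinitesimal rotation of $\Lambda^q$ generated by $2A$. Its norm is at most $2q|A|$. Thus $2q|A|J$ has the law of $\mathcal L_AJ$ plus an independent centered Gaussian, and Jensen's inequality gives $\E\|H(\mathcal L_AJ)\|\le CN|A|$. By concentration, the commutator bound fails with probability at most $e^{-cK}$ for a given unit vector $A$. Since the commutator is linear in $A$, it suffices to check a $\frac12$-net of the unit sphere, which has at most $5^{N^2}$ points.

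Finally, $O\mapsto\Omega_O$ is $q$-Lipschitz for the operator norm, in which $O(N)$ has $\delta$-nets of $(3/\delta)^{N^2}$ points for $\delta\le1$. Dudley's bound gives $\E\max_O|J\cdot\Omega_O|\le CN=o(\sqrt K)$.
\end{proof}

We can now say how far the edge can be moved by a perturbation of given size, even one chosen with full knowledge of the couplings.

\begin{theorem}\label{thm:pert}
Fix an even $q\ge4$ and $h>0$, and let $J=J_N\in\cG_N$. For all $w_N\in\Lambda^q$ with $|w_N|\le(h+o(1))\sqrt K$,
\[
\limsup\frac1N\lambda\big(H(J+w_N)\big)\le F(h)=\lim\frac1N\lambda\big(H(J+h\sqrt K\,\Omega)\big).
\]
\end{theorem}

\begin{proof}
Let $X_N=H(J)/N$ and $Y_N=H(w_N)/N$. By (G2), $X$ commutes with $\mathcal B$, and by Lemma \ref{lem:alg}, $Y\in\mathcal B$. Take $\psi_N$ from Lemma \ref{lem:wick}, and pass to a subsequence on which $m(\psi_N)\to m$. For $\mu\ge0$ apply (G1) in the canonical basis of $\psi_N$, with $\mu_j=\mu m_j/m(\psi_N)$, or with $\mu_j=\mu$ if $m(\psi_N)=0$. Using $\psi_N$ as a trial state and then \eqref{jensen}, we find
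\begin{equation}\label{trial}
\langle\psi_N|X_N|\psi_N\rangle+\frac\mu2m(\psi_N)\le\max_\nu\frac1n\sum_jS_{\mu_j}(\nu)+o(1)\le f(\mu)+o(1).
\end{equation}
Together with \eqref{wick} this gives
\begin{equation}\label{two}
\lim\langle\psi_N|X_N|\psi_N\rangle\le\cE(m),\qquad\lim\Tr\Pi_{\psi_N}Y_N\le hm^k ,
\end{equation}
which proves the inequality.

For $w_N=h\sqrt K\,\Omega$ we have $Y_N=hB_N^k+O(1/N)$, where $B_N=\frac1n\sum_j\sigma_j$ is a bilinear. Let $0<m\le1$ and $\mu=2hkm^{k-1}$. By (G1), the algebra generated by $X$ and $B$ has a character with $\chi(X)+\mu\chi(B)/2=f(\mu)$. Since $\chi(X)\le e_0\le f(\mu)$, we have $\chi(B)\ge0$. Convexity of the $k$-th power on $[0,\infty)$ then gives
\[
\limsup\lambda(X_N+Y_N)\ge\chi(X)+h\chi(B)^k\ge f(\mu)-\frac{\mu m}2+hm^k\ge\cE(m)+hm^k .
\]
This holds for every $m$ and along every subsequence, so the limit is $F(h)$.
\end{proof}

Comparing the two halves of the proof, we also obtain
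\begin{equation}\label{dual}
f(\mu)-\frac{\mu m}2+hm^k\le F(h)\qquad\text{for }0<m\le1,\quad\mu=2hkm^{k-1}.
\end{equation}

\section{Tail of the spectral density and high moments}\label{sec:tail}

In this section we prove Theorem \ref{thm:main}.

\subsection{The tail}

Let $x>e_0$. If $0<h<h(x)$, then $F(h)<x$. By Theorem \ref{thm:pert}, for large $N$ every $J$ with $\lambda(H(J))\ge Nx$ is at distance more than $h\sqrt K$ from $\cG_N$. By \eqref{iso} this has probability at most $e^{-h^2K/2}$.

If $h>h(x)$, then for large $N$ the event $\lambda(H)\ge Nx$ contains the translate $\cG_N+h\sqrt K\,\Omega$. By (G3) the probability of this translate is
\[
e^{-h^2K/2}\,\E\Big[\mathbf 1_{\cG_N}(J)\,e^{-h\sqrt K\,J\cdot\Omega}\Big]=e^{-h^2K/2+o(K)} .
\]
The mean number of levels above $Nx$ lies between $\Prob(\lambda(H)\ge Nx)$ and $2^n$ times this probability, and $n=o(K)$. This proves (a).

\subsection{Moments and annealed free energy}

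Put $Z=\|H\|/N$. Then $2^{-n}\E Z^{2p}\le N^{-2p}M_{2p}\le\E Z^{2p}$, so for $p\gg N$ it suffices to evaluate $(\E Z^{2p})^{1/2p}$. The variable $Z$ tends to $e_0$ in probability, has the upper tail rate $I$, and obeys the Gaussian tail bound that follows from \eqref{conc}. By passing to subsequences we may assume that $a_N=2p/K$ has a limit $a\in[0,\infty]$. The function $R$ is continuous, and
\[
\max\{e_0,\sqrt{a_N/e}\}\le R(a_N)\le e_0+\sqrt{a_N/e}.
\]

If $0<a<\infty$, Laplace's method gives
\begin{equation}\label{laplace}
(\E Z^{2p})^{1/2p}\to\max\Big\{e_0,\ \sup_{x>e_0}x\,e^{-I(x)/a}\Big\}=R(a).
\end{equation}
If $a=0$, monotonicity in $p$ and \eqref{laplace} show that the limit is $e_0$.

If $a=\infty$, we need the sharp Lipschitz constant of $Z$. Lemma \ref{lem:wick} with $X=0$ and \eqref{wick} give $\|H(w)\|\le(1+o(1))N|w|/\sqrt K$, uniformly in $w$. Hence
\[
Z\le C+(1+o(1))\operatorname{dist}(J,\cG_N)/\sqrt K.
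\]
By \eqref{iso} the $2p$-th moment of the distance is at most $2^pp!$, so $(\E Z^{2p})^{1/2p}\le(1+o(1))\sqrt{a_N/e}$. The state with all $\sigma_j=1$ shows that $Z\ge|J\cdot\Omega|/\sqrt K$. Since $J\cdot\Omega$ is a standard Gaussian, this gives the matching lower bound and proves (b).

For (c), replace $H$ by $-H$ and use $e^{\beta\lambda(H)}\le\Tr e^{\beta H}\le2^ne^{\beta\lambda(H)}$. The quenched limit follows from Proposition \ref{prop:mass}. Since $N\beta=bK$, Laplace's method gives the annealed limit
\begin{equation}\label{laplace2}
\max\Big\{e_0,\ \sup_{x>e_0}\big[x-I(x)/b\big]\Big\}=\max_{h\ge0}\Big[F(h)-\frac{h^2}{2b}\Big]=P(b).
\end{equation}

\subsection{The dominant samples}

Let $h=h(x)$. By (a) we can choose $\delta_N\to0$ such that $e^{-(h+\delta_N)^2K/2}=o(\Prob(\lambda(H)\ge Nx))$. By \eqref{iso}, with conditional probability tending to one, $J=J'+w$ with $J'\in\cG_N$ and $|w|\le(h+\delta_N)\sqrt K$. In view of (G3), it suffices to prove the following deterministic statement. Every sequence of such pairs with $\lambda(H(J'+w))\ge Nx$ has a subsequence on which $\max_Ow\cdot\Omega_O/\sqrt K\to h$.

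Take $\psi_N$ and $m$ as in the proof of Theorem \ref{thm:pert}. Because $x=F(h)$, both inequalities in \eqref{two} are equalities and $\cE(m)+hm^k=F(h)$. Also $m>0$, since $x>e_0$. By \eqref{dual}, $\cE(m)\ge f(\mu)-\mu m/2$ for $\mu=2hkm^{k-1}>0$. With this $\mu$, all three members of \eqref{trial} tend to $f(\mu)$.

The $\mu_j$ in \eqref{trial} are bounded, so \eqref{jensen} forces $\frac1n\sum_j(m_j-m)^2\to0$. Consequently the mean of $(\prod_{j\in T}m_j-m^k)^2$ over $|T|=k$ tends to zero. The identity in \eqref{wick} now gives $hm^k=m^k\lim w\cdot\Omega_O/\sqrt K$, where $O$ is the canonical basis of $\psi_N$. Since $\max_Ow\cdot\Omega_O\le|w|$, this proves (d). \qed

\section{The rate function near the edge}\label{sec:edge}

By \eqref{I}, the rate function near $e_0$ is governed by the response of the model to a small mass. To find this response we use Parseval's identity
\begin{equation}\label{parseval}
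\int_0^\infty\kappa_\nu\kappa_{\nu'}\,d\tau=\frac2\pi\int_0^\infty\hat\kappa_\nu\hat\kappa_{\nu'}\,d\omega,
\end{equation}
and the fact, proved in appendix \ref{app:SD}, that maximizers of \eqref{S} solve the Schwinger-Dyson equations.

\begin{lemma}\label{lem:SD}
Let $\mu\ge0$ and let $\nu$ maximize $S_\mu$. There is a probability measure $\varrho$ on $[0,\infty)$ such that $g=\kappa_\varrho$ and $\hat g=\hat\kappa_\varrho$ satisfy
\[
\hat g=\frac{y_\nu}{y_\nu^2+4\mu^2},\qquad\kappa_\nu=g^{q-1},\qquad4q\tau^2g(\tau)^q\le1-g(\tau).
\]
\end{lemma}

Let $\nu_0$ be a maximizer for $\mu=0$, with corresponding functions $g_0$ and $y_0=1/\hat g_0$. The inequality $(1+u^2)^{-1}\le2(1+u)^{-2}$ gives, for any $\nu$,
\[
\hat\kappa_\nu(\omega)\le\frac2\omega\int_0^\infty se^{-s}\kappa_\nu(s/\omega)\,ds .
\]
Since $g_0(\tau)\le C\tau^{-2/q}$, we get $\hat g_0\le C\omega^{2/q-1}$ and $\hat\kappa_{\nu_0}\le C\omega^{1-2/q}$. The first is a lower bound on $y_0$ and the second is an upper bound. Therefore
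\[
y_0(\omega)\asymp\omega^{1-2/q}\quad(\omega\le1),\qquad y_0(\omega)\asymp\omega\quad(\omega\ge1),
\]
and as $\mu\downarrow0$,
\begin{equation}\label{Delta}
\Delta(\mu):=\frac1{4\pi}\int_0^\infty\log\Big(1+\frac{4\mu^2}{y_0^2}\Big)d\omega\asymp
\begin{cases}\mu^2\log(1/\mu),&q=4,\\ \mu^{q/(q-2)},&q\ge6.\end{cases}
\end{equation}

We claim that
\begin{equation}\label{response}
\Delta(\mu)\le f(\mu)-e_0\le\Delta(3\mu).
\end{equation}
The lower bound follows by taking $\nu=\nu_0$. For the upper bound, let $S_\mu(\nu)>-\infty$ and put $r=y_\nu/y_0$. Convexity and \eqref{parseval} give
\[
(q-1)\int_0^\infty\big(\kappa_\nu^{q'}-\kappa_{\nu_0}^{q'}\big)d\tau\ge q\int_0^\infty g_0\,(\kappa_\nu-\kappa_{\nu_0})\,d\tau=\frac1{2\pi}\int_0^\infty(r-1)\,d\omega .
\]
Hence
\[
S_\mu(\nu)-e_0\le\frac1{4\pi}\int_0^\infty\log\Big[\Big(r^2+\frac{4\mu^2}{y_0^2}\Big)e^{-2(r-1)}\Big]d\omega\le\Delta(3\mu),
\]
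because $r^2e^{-2(r-1)}\le1$ and $e^{-2(r-1)}\le9$.

\begin{proof}[Proof of Theorem \ref{thm:edge}]
We have $e_0-\cE(m)=\sup_\mu[\mu m/2-(f(\mu)-e_0)]$. By \eqref{response} and $f(\mu)\ge\mu/2$, only small $\mu$ matter when $m$ is small. Equations \eqref{Delta} and \eqref{response}, together with the monotonicity of $\cE$, then give for $0<m\le1$
\[
\frac{e_0-\cE(m)}{m^k}\asymp\begin{cases}1/\log(2/m),&q=4,\\1,&q\ge6.\end{cases}
\]
For $q\ge6$ it follows from \eqref{I} that $h(x)\ge c$ for all $x>e_0$. For $q=4$ we get
\[
h(e_0+\delta)\asymp\min_{0<m\le1}\Big[\frac\delta{m^2}+\frac1{\log(2/m)}\Big]\asymp\frac1{\log(1/\delta)} .
\]
This proves (a). By \eqref{laplace} and \eqref{laplace2} the thresholds are
\begin{equation}
a_c=\min_{x>e_0}\frac{I(x)}{\log(x/e_0)},\qquad b_c=\min_{x>e_0}\frac{I(x)}{x-e_0}.
\end{equation}
Both ratios are continuous and positive. They diverge as $x\downarrow e_0$ by (a), and as $x\to\infty$ because $I(x)\ge(x-e_0)^2/2$. So the minima are positive and are attained at points $x>e_0$. Inserting these points in \eqref{laplace} and \eqref{laplace2} gives the linear lower bounds in (b).
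\end{proof}

By Theorem \ref{thm:pert}, part (a) is also a stability statement. For $q\ge6$ there is $h_c>0$ such that, with high probability, no perturbation with $|w|\le h_c\sqrt K$ lowers the limiting ground state energy density, although such perturbations can have extensive operator norm. For $q=4$ any $h>0$ suffices, and the optimal gain satisfies $\log(1/(F(h)-e_0))\asymp1/h$ as $h\downarrow0$. This is an instability of the type predicted in \cite{Bi}.

\section{Large $q$ and the range of the Q-Hermite approximation}\label{sec:QH}

In appendix \ref{app:largeq} we show that
\begin{equation}\label{Einf}
\lim_{q\to\infty}\ \sup_{0\le m\le1}\Big|\,q\,\cE(m)-\sqrt{2(1-m^k)}\,\Big|=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:largeq}]
Taking $m=0$ in \eqref{Einf} gives $qe_0\to\sqrt2$. With $m^k=1-t^2$ we then get, uniformly in $h\ge0$,
\begin{equation}\label{Finf}
\frac{F(he_0)}{e_0}\to\max_{0\le t\le1}\big[t+h(1-t^2)\big]=\begin{cases}1,&h\le1/2,\\h+1/(4h),&h\ge1/2.\end{cases}
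\end{equation}
Inverting gives \eqref{Iinf}. With $h=e^\theta/2$, we also see that $R(ae_0^2)/e_0$ tends to the right-hand side of \eqref{Rinf}.

It remains to check that $(M^{\rm QH}_{2p})^{1/2p}=(1+o(1))\sqrt2N/q$ for fixed $q$ and $p\gg N$. The Q-Hermite moment is a sum over Dyck paths of length $2p$, in which a step down from height $j$ has weight $N(1-\eta^j)/(1-\eta)$ \cite{ISV}. There are at most $4^p$ paths, which gives the upper bound. For the lower bound, choose $N\ll l\ll p$ and keep the paths that rise directly to height $l$ and stay at or above it until their last $l$ steps. There are $4^{p-o(p)}$ of them, while $\eta^l\to0$ and $\prod_{j\ge1}(1-\eta^j)\ge e^{-CN}$.
\end{proof}

The right-hand side of \eqref{Rinf} equals one exactly when
\[
a\le\min_{\theta>0}\frac{e^{2\theta}}{8\log\cosh\theta}\approx2.10 .
\]
At this point the dominant energy jumps from the edge to about $1.43$ times the edge. So at large $q$ the Q-Hermite approximation gives the correct growth rate of the moments up to $2p\approx2.10\,e_0^2K$. This is far beyond the range $2p\ll N/q^2$ in which the $1/N^2$ correction of \cite{GJV} is an improvement. The reason is that at fixed $q$ the edge can be moved outward by an extensive amount only at a cost of order $N^{q/2+1}$.

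Equation \eqref{Finf} has the same form as the law for the largest eigenvalue of a Gaussian random matrix with a rank one perturbation \cite{Peche}. The rate function of the largest eigenvalue of a Gaussian random matrix, however, vanishes continuously at the edge \cite{BDG}, whereas \eqref{Iinf} does not. In the SYK model the perturbations $\Omega_O$ form a family of dimension only $O(N^2)$, and the freedom to choose among them is negligible on the scale $K$.

\section{Conclusions and Outlook}\label{sec:concl}

For fixed even $q\ge4$ and Gaussian couplings, we have obtained the leading exponential behavior of all SYK moments of order $p\gg N$, and of the averaged number of levels at extensive distances beyond the edge. Both are determined by the ground state energy $f(\mu)$ of the model with a uniform mass. The typical edge controls the moments up to $2p=a_cK$ and the annealed free energy density up to $\beta=b_cK/N$. Beyond these points the average is dominated by samples in which a power of one fermion bilinear has been added to the Hamiltonian.

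Our results do not describe energies within $o(N)$ of the edge, and in particular they do not give the resummation of the $1/N$ expansion in that window which is asked for in \cite{GJV}. They also do not cover odd $q$ or the double scaling limit. For the latter, it is natural to ask whether the elementary law \eqref{Iinf} continues to hold. A proof along the present lines would need versions of Lemma \ref{lem:alg} and Proposition \ref{prop:mass} that are uniform in $q$.

\appendix

\section{Calculation of the mass-deformed ground state energy}\label{app:mass}

We prove Proposition \ref{prop:mass}. All estimates are uniform for $\frac1n\sum_j\mu_j^2\le\mu_*^2$. We first fix $\beta>0$. In this appendix an integral without limits or differential means $\int_0^{\beta/2}d\tau$. Put $\omega_l=(2l+1)\pi/\beta$ and
\[
\theta_\xi(\tau)=\frac{\cosh\xi(\beta/2-\tau)}{\cosh(\xi\beta/2)},\qquad\theta_\infty=0,\qquad\kappa^\beta_\nu=\int\theta_\xi\,d\nu(\xi),
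\]
\[
S^\beta_\mu(\nu)=\frac1{2\beta}\sum_{l\ge0}\log\frac{y_\nu(\omega_l)^2+4\mu^2}{\omega_l^2}-(q-1)\int(\kappa_\nu^\beta)^{q'} .
\]
We will show that
\begin{equation}\label{finiteT}
\frac1{N\beta}\log\E\tr e^{\beta(H+\sum_j\mu_j\sigma_j)}=\max_\nu\frac1n\sum_jS^\beta_{\mu_j}(\nu)+o(1).
\end{equation}

\subsection{Auxiliary fermions}

Fix $0<\delta<1$. The maps $\xi\mapsto\theta_\xi\in L^1$ and $\xi\mapsto((\omega_l^2+\xi^2)^{-1})_l\in\ell^1$ are continuous on the compact set $[0,\infty]$. So there is a finite set $\Xi\subset[0,\infty)$ with the following property. Every $\nu$ can be rounded to a probability measure on $\Xi$ in a way that changes $\kappa^\beta_\nu$ by at most $\delta$ in $L^1$, and every $S_\mu^\beta(\nu)$ by at most $\delta$.

Attach to each site $i$ complex fermions $c_{ia}$, which anticommute with all the $\gamma$'s. For $0\le t\le1$ let
\[
\cH=-\sqrt t\,H-\sum_j\mu_j\sigma_j+\sum_{i,a}\big(\xi_ac_{ia}^\dagger c_{ia}+z_ac_{ia}^\dagger\gamma_i+\bar z_a\gamma_ic_{ia}\big).
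\]
The modes $a$ are of two kinds. There is one \emph{bath} mode for each $\xi_a\in\Xi$, with $z_a=(q(1-t)\nu\{\xi_a\})^{1/2}$, where $\nu$ is a probability measure on $\Xi$. There are also \emph{probe} modes with $\xi_a=0,1,\dots,L$ and complex couplings $z_a=\zeta_a$. Define
\[
\Phi(t,\nu,\zeta)=\frac1{N\beta}\log\frac{\E\tr e^{-\beta\cH}}{\tr e^{-\beta\sum\xi_ac_{ia}^\dagger c_{ia}}},\qquad
\langle X\rangle=\frac{\E\tr e^{-\beta\cH}X}{\E\tr e^{-\beta\cH}},\qquad X(s)=e^{s\cH}Xe^{-s\cH}.
\]
Let $g_r(\tau)$ be the average of $\langle\Gamma_\alpha(\tau)\Gamma_\alpha\rangle$ over $|\alpha|=r$, and let $g=g_1$. By the spectral decomposition, each $g_r$ is a mixture of the $\theta_\xi$. So is $g^{q-1}$, because $\theta_\xi\theta_{\xi'}$ is a convex combination of $\theta_{\xi+\xi'}$ and $\theta_{|\xi-\xi'|}$.

We need two a priori bounds. By H\"older's inequality for traces, a time-ordered correlation function is bounded by the product of the norms of its operators. Next, suppose that $\sum_a|\zeta_a|\le1$, and insert $[\cH,\gamma_i]$ in a time-ordered correlation function of nonrandom operators of norm at most one. The result is bounded by
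\begin{equation}\label{lip}
2q\beta+2|\mu_{\lceil i/2\rceil}|+2\sqrt{q|\Xi|}+2 .
\end{equation}
Only the first term needs comment. We have $[H,\gamma_i]=2N^{1/2}\binom Nq^{-1/2}\sum_{\alpha\ni i}J_\alpha\Gamma_\alpha\gamma_i$. Gaussian integration by parts replaces $J_\alpha$ by an insertion of $(tN)^{1/2}\binom Nq^{-1/2}\int_0^\beta\Gamma_\alpha(s)ds$, and $N\binom{N-1}{q-1}/\binom Nq=q$.

Now fix $0\le\tau\le\beta/2$, a set $\alpha$ of size $r$, and $i\notin\alpha$. For $X=\gamma_i$ or $X=c_{ia}$ put
\[
\phi_X(s)=\begin{cases}\langle\Gamma_\alpha(\tau)X(s)\gamma_i\Gamma_\alpha\rangle,&0\le s\le\tau,\\
(-1)^r\langle X(s)\Gamma_\alpha(\tau)\gamma_i\Gamma_\alpha\rangle,&\tau\le s\le\beta.\end{cases}
\]
This function is continuous, since $X\Gamma_\alpha=(-1)^r\Gamma_\alpha X$. For $c=c_{ia}$, cyclicity of the trace gives $\phi_c(\beta)=-\phi_c(0)$. Also $[\cH,c]=-\xi_ac-z_a\gamma_i$, so $\phi_c'=-\xi_a\phi_c-z_a\phi_{\gamma_i}$. Integrating, we obtain
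\begin{equation}\label{eom}
(1+e^{\beta\xi_a})\,\langle\Gamma_\alpha(\tau)\Gamma_\alpha\,c_{ia}\gamma_i\rangle=z_a\int_0^\beta e^{\xi_as}\phi_{\gamma_i}(s)\,ds .
\end{equation}

Let $Y_a=\frac1N\sum_ic_{ia}\gamma_i$. The case $\alpha=\emptyset$ of \eqref{eom} gives $\langle Y_a\rangle=z_a\int\theta_{\xi_a}g$. The coupling of mode $a$ in $\cH$ is $-N(z_aY_a^\dagger+\bar z_aY_a)$, so for a bath mode $\partial\Phi/\partial(z_a^2)=\int\theta_{\xi_a}g$. Gaussian integration by parts shows that the term $\sqrt t\,H$ contributes $\int g_q$ to $\partial_t\Phi$. Writing $\kappa=\kappa_\nu^\beta$, we conclude that
\begin{equation}\label{deriv}
\partial_t\Phi=\int(g_q-q\kappa g),\qquad
\frac d{ds}\Phi\big(t,\nu+s(\nu'-\nu),\zeta\big)\Big|_{s=0}=q(1-t)\int(\kappa_{\nu'}^\beta-\kappa)g .
\end{equation}
These formulas hold up to the boundary, because $\Phi$ is analytic and even in the coefficient $\sqrt t$ of $H$ and in each bath coupling.

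\subsection{Factorization}

Let $\epsilon=\delta/(2L+2)$ and define
\begin{equation}\label{U}
U(t)=\max_{\nu,\zeta}\Big\{\Phi(t,\nu,\zeta)-(1-t)(q-1)\int(\kappa_\nu^\beta)^{q'}-\frac1\epsilon\sum_{a=0}^L|\zeta_a-\epsilon|^2\Big\},
\end{equation}
where $\nu$ runs over probability measures on $\Xi$ and $\zeta$ over $\mathbb C^{L+1}$. The function $\Phi$ is 1-Lipschitz in each $\zeta_a$, so every maximizer has $|\zeta_a-\epsilon|\le\epsilon/2$. In particular $\sum_a|\zeta_a|\le\delta$ at a maximizer. Setting $\zeta=0$ and dropping the last term of \eqref{U} changes $U(t)$ by at most $\delta$.

\begin{lemma}\label{lem:fact}
There is $L=L(q,\beta,\mu_*,\delta,\Xi)$ such that, for all large $N$, all $t$ and every maximizer in \eqref{U}, we have $|g_q-g^q|\le\delta$ on $[0,\beta/2]$.
\end{lemma}

\begin{proof}
Let $a$ be a probe mode. Let $X$ be $Y_a+Y_a^\dagger$ or $i(Y_a^\dagger-Y_a)$, and put $\tilde X=X-\langle X\rangle$. The second order condition in the real or imaginary part of $\zeta_a$ reads
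\[
N\int_0^\beta\langle\tilde X(s)\tilde X\rangle\,ds\le2/\epsilon .
\]
The integrand is nonnegative. By \eqref{lip} and the formula for $[\cH,c_{ia}]$, it is Lipschitz uniformly in $N$. Hence $\langle\tilde X^2\rangle=O(N^{-1/2})$. For $\tau\le\beta/2$, the Cauchy-Schwarz and H\"older inequalities give $|\langle\Gamma_\alpha(\tau)\Gamma_\alpha\tilde X\rangle|\le\langle\tilde X^2\rangle^{1/2}$. Therefore
\[
\langle\Gamma_\alpha(\tau)\Gamma_\alpha Y_a\rangle=\langle\Gamma_\alpha(\tau)\Gamma_\alpha\rangle\langle Y_a\rangle+o(1).
\]

For $1\le r<q$, let $\phi(s)$ be the average of $\phi_{\gamma_i}(s)$ over $|\alpha|=r$ and $i\notin\alpha$, and put $d(s)=\phi(s)-g_r(\tau)g(s)$. Average \eqref{eom} in the same way and subtract $g_r(\tau)$ times the case $\alpha=\emptyset$. The omitted terms with $i\in\alpha$ are $O(1/N)$, and $|\zeta_a|\ge\epsilon/2$. So for fixed $L$,
\[
\int_0^\beta e^{\xi s}d(s)\,ds=o(1),\qquad\xi=0,1,\dots,L,
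\]
uniformly in $t$, $\tau$ and the maximizer.

We have $|d|\le2$, and by \eqref{lip} the Lipschitz constant of $d$ is bounded independently of $L$ and $N$. Such functions form a compact subset of $C[0,\beta]$. By the Weierstrass theorem, only the zero function is orthogonal to $e^{\xi s}$ for all $\xi=0,1,2,\dots$. So for a suitable $L$ and all large $N$ we have $\sup|d|\le\delta/q$. Finally $d(\tau)=g_{r+1}(\tau)-g_r(\tau)g(\tau)$, and the claim follows by iterating in $r$.
\end{proof}

\subsection{Interpolation}

The function $U$ is Lipschitz. Where it is differentiable, $U'$ is the partial $t$-derivative of the bracket in \eqref{U} at any maximizer. Put $\tilde g=\kappa^{1/(q-1)}$. By \eqref{deriv} and Lemma \ref{lem:fact}, $U'(t)$ is within $\beta\delta/2$ of
\[
V=\int\big(g^q-q\tilde g^{q-1}g+(q-1)\tilde g^q\big).
\]
Convexity of the $q$-th power gives $0\le V\le q\int(g^{q-1}-\kappa)(g-\tilde g)$. For $t<1$, optimality of $\nu$ and \eqref{deriv} give $\int(\kappa_{\nu'}^\beta-\kappa)(g-\tilde g)\le0$ for every $\nu'$ on $\Xi$. Choose $\nu'$ with $\int|\kappa^\beta_{\nu'}-g^{q-1}|\le\delta$. Since $|g-\tilde g|\le1$, we get $V\le q\delta$. Thus
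\begin{equation}\label{ends}
|U(1)-U(0)|\le(q+\beta/2)\,\delta .
\end{equation}

At $t=1$ and $\zeta=0$ the auxiliary fermions decouple, so $U(1)$ is within $\delta$ of the left-hand side of \eqref{finiteT}.

At $t=0$ and $\zeta=0$ the Hamiltonian is quadratic and splits over the pairs $j$. For Majorana matrices $\psi_a$ and a real antisymmetric matrix $A$, the product formula for $\cosh$ gives
\[
\tr\exp\Big(-\frac{i\beta}4\sum_{a,b}A_{ab}\psi_a\psi_b\Big)=\prod_{l\ge0}\det(1+A/\omega_l).
\]
Up to signs, the entries of $A$ are $2\mu_j$ within pair $j$, $\xi_a$ within a bath mode, and $2z_a$ between $\gamma_i$ and one Majorana component of $c_{ia}$. Taking the Schur complement of the bath replaces $\omega$ by $\omega+4\sum_az_a^2\omega/(\omega^2+\xi_a^2)=y_\nu(\omega)$. So pair $j$ contributes $\prod_l(y_\nu(\omega_l)^2+4\mu_j^2)/\omega_l^2$, and $U(0)$ is within $2\delta$ of the maximum in \eqref{finiteT}. Since $\delta$ is arbitrary, \eqref{ends} proves \eqref{finiteT}.

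\subsection{Zero temperature limit}

By Gaussian concentration, the left-hand sides of \eqref{finiteT} and \eqref{mass} differ by at most $1/\beta+C\beta N/K$. It remains to compare the two maxima as $\beta\to\infty$.

The function $\varphi_\nu(\omega)=\frac1n\sum_j\log[(y_\nu^2+4\mu_j^2)/\omega^2]$ is nonnegative and decreasing. It is bounded by the integrable function $\bar\varphi=\log[(1+4q/\omega^2)^2+4\mu_*^2/\omega^2]$. So the frequency sum and the frequency integral differ by at most $\int_0^{\pi/\beta}\bar\varphi\,d\omega$, which tends to zero.

Let $\nu^\delta$ be the translate of $\nu$ by $\delta>0$. Then $1\le y_\nu/y_{\nu^\delta}\le(1+\delta/\omega)^2$, so
\[
0\le\varphi_\nu-\varphi_{\nu^\delta}\le\min\{\bar\varphi,\,4\delta/\omega\},
\]
and the integral of the right-hand side tends to zero with $\delta$. On $[0,\beta/2]$ we have $\kappa_{\nu^\delta}\le\kappa_\nu^\beta$ and $\kappa_{\nu^\delta}^\beta\le\kappa_\nu+e^{-\delta\beta/2}$. Hence
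\[
\int_0^\infty\kappa_{\nu^\delta}^{q'}d\tau\le\int(\kappa_\nu^\beta)^{q'}+\frac{e^{-\delta\beta/2}}\delta,\qquad
\int(\kappa_{\nu^\delta}^\beta)^{q'}\le\int_0^\infty\kappa_\nu^{q'}d\tau+\beta e^{-\delta\beta/2}.
\]
Use the translate of a maximizer of each problem as a trial measure in the other. Letting $\beta\to\infty$ and then $\delta\to0$ shows that the difference of the two maxima tends to zero, uniformly in $N$ and in the $\mu_j$. This proves Proposition \ref{prop:mass}. \qed

\section{The Schwinger-Dyson equations}\label{app:SD}

We prove Lemma \ref{lem:SD}. Write $y,\kappa,\hat\kappa$ for the functions attached to the maximizer $\nu$. The function $y$ is analytic with positive real part for $\operatorname{Re}\omega>0$. So is
\[
\hat g:=\frac y{y^2+4\mu^2}=\frac12\Big(\frac1{y+2i\mu}+\frac1{y-2i\mu}\Big),
\]
which is real for $\omega>0$ and satisfies $\omega\hat g\to1$ as $\omega\to+\infty$. By the Nevanlinna representation, $\hat g=\hat\kappa_\varrho$ for a probability measure $\varrho$ on $[0,\infty)$. Put $g=\kappa_\varrho$. From the definition of $\hat g$,
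\begin{equation}\label{identity}
\int\frac{\xi^2\,d\varrho(\xi)}{\omega^2+\xi^2}=1-\omega\hat g=4q\hat\kappa\hat g+\frac{4\mu^2}{y^2+4\mu^2}.
\end{equation}
The right-hand side is at most $\min\{1,(4q+4\mu^2)/\omega^2\}$. Hence $\int\xi^2d\varrho\le4q+4\mu^2$, and $\kappa g$ is integrable by \eqref{parseval}.

For $\delta>0$ we have $g^{q-1}e^{-\delta\tau}=\kappa_{\nu'}$, where $\nu'$ is a translated convolution power of $\varrho$. Differentiate $S_\mu$ at $\nu$ in the direction $\nu'-\nu$. We may do so under the integrals, because $\kappa,\kappa_{\nu'}\in L^{q'}$ and $y_{\nu'}\le(1+4q/\delta^2)\omega$. With $\tilde g=\kappa^{1/(q-1)}$, optimality and \eqref{parseval} give
\[
\int_0^\infty\big(g^{q-1}e^{-\delta\tau}-\tilde g^{q-1}\big)(g-\tilde g)\,d\tau\le0 .
\]
The integrand is at least $-\kappa g$, so Fatou's lemma allows us to set $\delta=0$. The integrand is then nonnegative and vanishes only where $g=\tilde g$. Thus $\kappa=g^{q-1}$.

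Finally, $(1+u^2)^{-1}\ge e^{-u}$ for $u\ge0$, so $\omega\hat g(\omega)\ge g(1/\omega)$ and $\omega\hat\kappa(\omega)\ge\kappa(1/\omega)$. Equation \eqref{identity} at $\omega=1/\tau$ now gives $1-g(\tau)\ge4q\tau^2g(\tau)^q$. \qed

\section{Large $q$ limit of the variational problem}\label{app:largeq}

We prove \eqref{Einf} by justifying the familiar Liouville limit \cite{MS} at zero temperature. The massless case at positive temperature is treated in \cite{He}. Constants in this appendix do not depend on $q$.

Fix $\mu\ge0$. For each $q$ take a maximizer $\nu$, keep the notation of appendix \ref{app:SD}, and put
\[
s_q=2q\int_0^\infty g^q\,d\tau,\qquad v_q=\frac2\pi\int_0^\infty\frac{\mu^2\,d\omega}{y^2+4\mu^2}\le\frac\mu2 .
\]
For $\mu>0$ we have $v_q=\mu\,\partial_\mu S_\mu(\nu)$. On the image of $\nu$ under $\xi\mapsto\xi/t$, the functional $S_\mu$ takes the value
\[
\frac1{4\pi t}\int_0^\infty\log\frac{(\omega+4qt^2\hat\kappa)^2+4t^2\mu^2}{\omega^2}\,d\omega-t(q-1)\int_0^\infty g^q\,d\tau .
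\]
Stationarity at $t=1$ gives the first of the following identities. Integrating \eqref{identity} over $\omega$ gives the second. Both use \eqref{parseval}.
\begin{equation}\label{sumrules}
f(\mu)=v_q+\frac{s_q}q,\qquad-g'(0)=2s_q+4v_q .
\end{equation}

Let $G(u)=g(u/q)^q$. Lemma \ref{lem:SD} gives $4u^2G\le\log(1/G)\le4G^{-1/4}$, so $G\le\min\{1,u^{-8/5}\}$. Thus $s_q=2\int_0^\infty G\,du$ is bounded by an absolute constant. Since $f(\mu)\ge\mu/2$, it follows from \eqref{sumrules} that $v_q\to\mu/2$.

Put $\ell_q(u)=q(1-g(u/q))$. Then $\ell_q(0)=0$, $\ell_q'(0)=2s_q+4v_q$, and
\[
-\ell_q''(u)=4\int e^{-\xi u/q}\,\frac{\xi^2d\varrho(\xi)}{4q}\le4+\frac{4\mu^2}q .
\]
So along a subsequence $\ell_q\to\ell$ in $C^1$ on compact sets, and $s_q\to s$. Both $G(u)$ and $\kappa(u/q)$ tend to $e^{-\ell(u)}$. By dominated convergence $s=2\int_0^\infty e^{-\ell}du$, and $\ell(u)\to\infty$ as $u\to\infty$.

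Multiply \eqref{identity} by $\omega/4$ and set $\omega=q\omega'$. For fixed $\omega'>0$ we have $\omega\hat g\to1$, so
\[
\int\frac{\omega'}{\omega'^2+(\xi/q)^2}\Big(\frac{\xi^2d\varrho(\xi)}{4q}-d\nu(\xi)\Big)\to0 .
\]
Both measures have bounded mass, and these test functions of $\xi/q$ span a dense subspace of $C_0[0,\infty)$. We may therefore replace the test function by $e^{-u\xi/q}$ for any $u>0$. This gives the Liouville equation
\[
\ell''=-4e^{-\ell}.
\]
Hence $\ell'(0)=2s+2\mu$ and $\ell'(\infty)=\ell'(0)-2s=2\mu$. The quantity $\ell'^2-8e^{-\ell}$ is constant, so $(s+\mu)^2-\mu^2=2$. Every subsequential limit is thus the same, and
\[
s_q\to s(\mu)=\sqrt{2+\mu^2}-\mu .
\]

Let $\Psi_q(\mu)=q(f(\mu)-\mu/2)$. By \eqref{sumrules}, $\Psi_q(0)\to\sqrt2$. Wherever $f$ is differentiable we have $\mu f'=v_q$, and therefore $(f/\mu)'=-s_q/(q\mu^2)$. Since $f/\mu\to1/2$ at infinity, dominated convergence gives, for $\mu>0$,
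\[
\Psi_q(\mu)\to\Psi(\mu):=\mu\int_\mu^\infty\frac{s(\mu')}{\mu'^2}\,d\mu'=\sup_{z\ge0}\Big[\sqrt{2(1-e^{-z})}-\mu z\Big].
\]
The last equality holds because both sides solve $\Psi-\mu\Psi'=s(\mu)$ and are $o(\mu)$ at infinity. The $\Psi_q$ are nonnegative and nonincreasing. The limit $\Psi$ is continuous, with $\Psi(0+)=\sqrt2$ and $\Psi(\infty)=0$. So the convergence is uniform on $[0,\infty)$. By Legendre duality, uniformly for $0\le z\le q/2$,
\[
q\,\cE(1-2z/q)=\inf_{\mu\ge0}\big[\Psi_q(\mu)+\mu z\big]=\sqrt{2(1-e^{-z})}+o(1).
\]
Since $(1-2z/q)^{q/2}=e^{-z}+o(1)$ uniformly in this range, \eqref{Einf} follows. \qed

\end{document}
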